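# On the Coexistence of Many Primary Users with Finite-Battery Energy Harvesting Secondary Users: Inner and Outer Bounds That Meet

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a slotted cognitive network with any number of primary users (PUs) and cooperating secondary users (SUs). The SUs harvest energy into finite batteries, and some of their actions are possible only while certain PUs are silent. Arrivals are Bernoulli, every link has a positive outage probability, and relayed PUs also have a direct link. A central controller observes all queues. We characterize the stability region of this network over all policies, up to its boundary. We introduce a hypothetical system in which data packets may be deleted and energy packets added. Stability implies that the rate of these subsidies can be made to vanish. Conversely, if it can be made to vanish, then all strictly smaller arrival rates can be stabilized. A $K$-slot dynamic program gives the least subsidy rate within $O(1/\log K)$, uniformly in the channel and traffic statistics. This yields computable inner and outer bounds that converge to the region. We also prove that membership in the interior of the region is undecidable, already for 350 single-hop PUs and one helper without energy constraints.

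## I. INTRODUCTION

An SU that helps a PU deliver its packets shortens the primary busy periods and gains slots for its own traffic [2]. If the SU harvests its energy, then helping and transmitting draw on the same battery. The service of each queue therefore depends on the state of the others. The basic question is which arrival rates such a network can sustain.

El Shafie *et al.* [1] asked this question for one PU and one energy harvesting SU with an unlimited battery. They decoupled the queues in hypothetical systems and obtained inner and outer bounds that do not coincide in general. Abd-Elmagid *et al.* [3] considered one PU with a finite battery and a finite relay buffer at the SU. Under average power constraints, optimal policies for one PU and several SUs were found by Urgaonkar and Neely [4] and by Chatzidiamantis *et al.* [5]. The authors of [6] treated two PUs, for a family of protocols under which the primary queues evolve independently.

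With one PU, flow conservation determines the fraction of idle slots. With several PUs, it matters how often groups of them are idle *together*, and conservation does not determine this. The linear program of Tassiulas and Ephremides [7] does not apply either, because the available actions depend on which queues are empty.

For interacting queues without control, dominant systems give stability conditions in terms of the stationary laws of smaller systems [8]–[10]. Controlled systems with one unbounded counter are studied in [11]. Gamarnik [12] and Gamarnik and Katz [13] proved that the stability of a *given* policy is undecidable in other queueing models. Gamarnik [14] showed that stationary probabilities of constrained random walks with a known Lyapunov function can be approximated but not compared exactly with a threshold. To our knowledge, no earlier result characterizes or approximates the region over *all* policies for many cooperating PUs and SUs.

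For the model of Section II, which has finite batteries and a fully informed controller, our contributions are as follows.

- We show that the stability region is, up to its boundary, the zero set of one function, the least subsidy rate. We give an explicit error bound for computing this function.
- We construct computable inner and outer bounds that converge to the region. Stability can thus be decided with any positive margin on all arrival rates.
- We show that the margin cannot be removed. In particular, no algorithm produces an exact description of the region by finitely many polynomial constraints.

The proofs borrow dummy packets from dominant systems [8], subsystems attached to the faces of the orthant [15], fluid limits [16], and the tracking of fluid paths [17], [18].

Section II presents the model. Section III develops the bounds, and Section IV proves undecidability. Section V concludes the paper.

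## II. SYSTEM MODEL

The network has $N$ data queues with unlimited buffers, indexed by $\mathcal N$. These are the primary, secondary and relaying queues. There are finitely many batteries, possibly none, of total capacity $E_{\max}<\infty$. Each slot proceeds as follows.

- The controller chooses a joint secondary action $u$ from a finite set. The action has a *guard* $Z_u\subseteq\mathcal N$, which lists the users that must be silent. It also consumes a fixed number of energy packets from each battery, at most the capacity.
- The action is allowed only if all queues in $Z_u$ are empty and the energy is available.
- A pair $(D,R)\in\{0,1\}^N\times\{0,1\}^N$ is drawn from a law that depends only on $u$. Here $D_i=1$ means that queue $i$ is served, and $R_i=1$ means that it receives a packet to relay.
- Queue $i$ receives $A_i\sim\mathrm{Bernoulli}(\lambda_i)$ new packets. Each battery harvests one energy packet with a fixed positive probability, and overflow is lost. These draws are independent of each other, of $(D,R)$ and of the past.

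A policy may randomize and may use the state and all past outcomes. We make two assumptions.

**(A1)** There is an *idle* action with empty guard, no energy consumption and $R=0$.

**(A2)** For every action and queue, $\Pr\{D_i=1\}<1$. If this probability is positive, then so is $\Pr\{D_i=1,R=0\}$.

As an example, take the network of [1] with a finite battery and all outage probabilities in $(0,1)$. It has $N=3$ and four actions: idle, decode the primary packet, send an own packet, and send a relayed packet. The last three consume one energy packet, and the last two have the primary queue as guard. In larger networks, guards also express that an SU can overhear one PU only while its other neighbors are silent. Cooperative transmission as in [4], [5] is the case $R=0$.

We write $|x|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Vector inequalities, including strict ones, hold in every coordinate. The letter $c$ denotes positive constants, not always the same, that can be computed from $N$ and $E_{\max}$.

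**TABLE I. Main symbols**

| Symbol | Meaning |
|---|---|
| $\Lambda$ | Stability region |
| $G_t$ | Number of subsidies in $t$ slots |
| $Y_t$ | Net inputs to the queues outside a set $S$ |
| $\gamma_K^S,\ \gamma^S$ | Least average cost over $K$ slots, and its limit |
| $d_K,\ d$ | Least subsidy rate over $K$ slots, and its limit |
| $\mathcal V(S),\ \mathcal V_0(S)$ | Drifts attainable outside $S$ with vanishing subsidies, and with none |

## III. STABILITY ANALYSIS OF THE SYSTEM

The data queues evolve as
$$Q_i^{t+1}=(Q_i^t-D_i^t)^++R_i^t+A_i^t. \tag{1}$$

*Definition:* The region $\Lambda$ consists of the $\lambda\in[0,1]^N$ for which some policy achieves $\lim_{M\to\infty}\liminf_{t\to\infty}\Pr\{|Q^t|<M\}=1$ from every initial state.

We call $A_i+R_i-D_i\in[-1,2]$ the *net input*, and write $Y_i[s,t)$ for its sum over $[s,t)$. By (1),
$$Q_i^t\le\max\Big\{Q_i^0+Y_i[0,t),\ 2+\max_{s\le t}Y_i[s,t)\Big\}. \tag{2}$$

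We often use *imitation*. Suppose that one system has no more packets, no less energy and no larger arrival rates than another. Its controller can simulate the second system, using dummy arrivals, and copy its actions. The order between the two states is preserved, so the copied actions are allowed.

We now define the hypothetical systems. For $S\subseteq\mathcal N$, the *$S$-system* may use only actions with $Z_u\subseteq S$. Its state consists of the batteries and the queues in $S$, and $Q$ then refers to these queues only. The vector $Y_t$ records the net inputs outside $S$ over $[0,t)$.

Before each action, the controller of the $S$-system may delete data packets and add energy packets. Each such packet is a *subsidy*, and $G_t$ counts the subsidies in $[0,t)$. An imitating system subsidizes only as needed to preserve the order, so it uses no more subsidies than the system it copies.

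For weights $p=(p_0,\theta)\ge0$, define
$$\Phi_t=p_0G_t+\theta\cdot Y_t,\qquad 
\gamma_K^S(p)=\frac1K\min\mathbb E\big[\Phi_K+p_0\|Q^K\|_1\big],$$
where the system starts with empty queues and empty batteries. This is a finite dynamic program. Policies can be concatenated after deleting the backlog, so $K\gamma_K^S$ is subadditive. Hence $\gamma^S=\lim_K\gamma_K^S=\inf_K\gamma^S_K$ exists and is $c$-Lipschitz in $p$. For $\|p\|_1\le1$,
$$|\gamma_K^S|\le c,\qquad \gamma_K^S\le\gamma_k^S+ck/K. \tag{3}$$

Let $d_K(\lambda)=\gamma_K^{\mathcal N}(1)$ and $d(\lambda)=\gamma^{\mathcal N}(1)$.

**Theorem 1.** *For every network of Section II, the following hold.*

*(a) $0\le d_K(\lambda)-d(\lambda)\le c/\log K$ for all $\lambda$ and all $K\ge2$.*

*(b) If $\lambda\in\Lambda$, then $d(\lambda)=0$. If $d(\lambda')=0$ and $\lambda<\lambda'$, then $\lambda\in\Lambda$.*

*(c) There is an algorithm that, given a network with rational parameters and rational $\lambda<\lambda'$, halts with a correct conclusion, either "$\lambda\in\Lambda$" or "$\lambda'\notin\Lambda$".*

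By (a), $d$ is continuous. Thus the closure of $\Lambda$ coincides with $\{d=0\}$ on $(0,1]^N$.

### A. Lower bounds on the cost of a trajectory

Define the closed convex sets
$$\mathcal R(S)=\{r: p\cdot r\ge\gamma^S(p)\text{ for all }p\ge0\},\qquad
\mathcal V(S)=\{v:(0,v)\in\mathcal R(S)\}.$$
Note that $\mathcal V(\mathcal N)\subseteq\mathbb R^0$ is nonempty exactly when $d=0$.

Consider an $\ell$-slot trajectory of the $S$-system, a window $I=[s,t)$ in it, and a set $S'\subseteq S$. Form a vector $W_I^{S'}$ as follows. Its first entry is $\|Q_{S'}^t\|_1$ plus the subsidies given during $I$ to the batteries and to the queues in $S'$. Its other entries are the net inputs during $I$ outside $S'$. The trajectory is *typical* if
$$W_I^{S'}+\ell^{2/3}\mathbf 1\in(t-s)\,\mathcal R(S') \tag{4}$$
for every window $I$ and every $S'$ that contains all guards used in $I$.

**Lemma 1.** *For any policy and initial state, the first $\ell$ slots are typical with probability at least $1-c\ell^{-3}$.*

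*Proof.* Fix $I$, $S'$ and $p$ with $\|p\|_1\le1$. We may let the policy idle once it would use a guard outside $S'$ during $I$. Let $F_k(x)$ be the optimal cost of the $S'$-system from state $x$ with $k$ slots to go, including the terminal cost. By subsidizing and then imitating, we see that $F_k$ is $1$-Lipschitz in $\|\cdot\|_1$ and that $F_k(x)\ge k\gamma^{S'}(p)-E_{\max}$.

The cost incurred so far in $I$ plus the optimal cost to go is a submartingale. Given each decision, its next value is within $c$ of its conditional mean. By Azuma's inequality,
$$p\cdot W_I^{S'}\ge(t-s)\gamma^{S'}(p)-E_{\max}-\tfrac12\ell^{2/3}$$
except with probability $\exp(-\ell^{1/3}/c)$.

Take a union bound over $I$, $S'$ and the weights whose entries are multiples of $1/\ell$. Rounding any other $p$ down to this grid loses at most $c$, since the first entry of $W_I^{S'}$ is nonnegative. This gives the claim for large $\ell$. Small $\ell$ are absorbed in $c$. ∎

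An *$m$-excursion* is a trajectory whose length $\ell$ is the first $t$ with $|Q^t|+1\le t/m$. In particular, $\ell\ge m$. The next lemma reduces a bound on the average cost to two cases: bounded horizons and long excursions.

**Lemma 2.** *Let $\|\theta\|_1\le1$, let $C\ge\max\{1,|\beta|\}$, and let $m,\ell_0$ be positive integers. Suppose that:*

*(i) for every $b\le2^m\ell_0$, policy, initial state and stopping time $1\le\sigma\le b$,*
$$\mathbb E\big[\min\{p_0G_\sigma,Cb\}+\theta\cdot Y_\sigma-\beta\sigma\big]\ge-C\,\mathbb E\big[\min\{|Q^\sigma|,b\}+1\big];$$

*(ii) every typical $m$-excursion of length $\ell>\ell_0$ has $\Phi_\ell\ge\beta\ell$.*

*Then $\gamma^S(p)\ge\beta-cC/m$.*

*Proof.* Repeat an optimal $K$-slot policy forever, deleting the backlog between repetitions. Its average cost is at most $\gamma^S_K(p)$. Its queues are bounded, so its trajectory splits into successive $m$-excursions of bounded length.

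Condition on the past at the start of one excursion, and let $\tau$ be its length. Since $\sum_{k=1}^m2^k\ell_0\Pr\{\tau>2^k\ell_0\}\le2\mathbb E\tau$, some $b=2^k\ell_0$ satisfies $b\Pr\{\tau>b\}\le2\mathbb E\tau/m$. Condition (i) with $\sigma=\min\{\tau,b\}$ gives
$$\mathbb E[\Phi_\tau-\beta\tau;\ \tau\le b]\ge-C\,\mathbb E\tau/m-6Cb\Pr\{\tau>b\}\ge-13C\,\mathbb E\tau/m.$$

On $\{\tau>b\}$, typical excursions contribute a nonnegative amount by (ii). By Lemma 1, the others contribute at least $-\sum_\ell2C\ell\cdot c\ell^{-3}$. This is at least $-cC\,\mathbb E\tau/m$ because $\tau\ge m$. Summing over excursions gives $\gamma_K^S(p)\ge\beta-cC/m$ for every $K$. ∎

### B. Outer bound on the stability region

A policy may benefit from letting queues rise and fall on very different time scales. We show that such behavior can be compressed into a bounded horizon.

**Proposition 1.** *For all $S$, $\|p\|_1\le1$ and $K\ge2$, we have $\gamma_K^S(p)-\gamma^S(p)\le c/\log K$.*

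*Proof.* We use induction on $|S|$. It suffices to prove the bound $c/m$ for $m\ge4$ and $K\ge2^{17m}$. We verify the hypotheses of Lemma 2 with $\ell_0=2^{15m}$, $\beta=\gamma_K^S(p)-c/m$ and $C=c$.

*Condition (i).* Starting from empty queues, fill the batteries, imitate the given policy until $\sigma$, and delete the backlog. The mean cost of this round is at most
$$\mathbb E\big[\min\{p_0G_\sigma,cb\}+\theta\cdot Y_\sigma+c(\min\{|Q^\sigma|,b\}+1)\big].$$
Repeat independent rounds up to time $K$. By Wald's identity, $\gamma_K^S(p)$ is at most this mean divided by $\mathbb E\sigma$, plus $cb/K\le c/m$. This is (i).

*Condition (ii).* If $S=\emptyset$, all excursions have length $m$ and there is nothing to prove. Otherwise, fix a typical excursion of length $\ell>\ell_0$.

Choose $b$ uniformly among the $m$ largest powers of two not exceeding $\ell/(4m^2)$. Then $b\ge\ell/(4m^22^m)$, so $\ell^{2/3}\le b/m$. Place a grid of spacing $b$ with a uniform offset, and keep the grid windows whose endpoints lie in $[\ell/m,\ell-1]$. They cover $\ell'\ge(1-2/m)\ell$ slots.

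Call a window $[s,t)$ *bad* if $Q_i^s>4b$ and $Q_i^t\le2b$ for some $i$. Put
$$\Delta=\sum_{\text{grid points }t}\ \sum_{i\in S}Q_i^t\,1\{Q_i^t\le4b\}+b\cdot\#\{\text{bad windows}\}.$$
For any $x\ge0$, the sum of $(x/b)1\{x\le4b\}$ over all powers of two is at most $8$. Also, each queue rises by at most $2\ell$ in total, so the numbers $U_b$ of its upcrossings of $[2b,4b]$ satisfy $\sum_b bU_b\le\ell$. That queue causes at most $U_b+1$ bad windows. Hence $\mathbb E\Delta\le c\ell/m$, and we fix a grid with $\Delta\le c\ell/m$.

Let $k=2^m$, $h=m^2k$ and $\alpha=h/b$. We build a policy that starts with empty queues and spends $h$ slots on each window $I=[s,t)$. After these slots, it deletes packets so that its queues are at most $\alpha Q^t$. Write $\Phi_I$ for the cost of the excursion during $I$.

On a bad window the policy idles. The cost, including the deletions, is at most $\alpha(\Phi_I+cb)$.

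On any other window, let $S_I=\{i\in S:Q_i^t\le2b\}$. This is a proper subset of $S$, since $|Q^t|>\ell/m^2-1\ge2b$. The queues in $S\setminus S_I$ are nonempty throughout $I$, so (4) applies to $S_I$. By the induction hypothesis,
$$p'\cdot W_I^{S_I}/b+c/m\ge\gamma_k^{S_I}(p')\qquad\text{whenever }p'\ge0,\ \|p'\|_1=1.$$
The vectors $\mathbb E(G_k+\|Q^k\|_1,Y_k)/k$ of the $k$-slot policies of the $S_I$-system form a polytope. By separation, one of them is at most $W_I^{S_I}/b+(c/m)\mathbf 1$. Our policy deletes the contents of $S_I$ and runs this $k$-slot policy $m^2$ times independently, emptying $S_I$ after each run.

Now consider $i\in S\setminus S_I$. The centered partial sums of its net inputs over the runs have expected maximum at most $ckm=ch/m$. By (2), its final length is therefore at most $\alpha(Q_i^s+Y_i[s,t))$ plus a nonnegative error of mean at most $ch/m$. The quantity $Q_i^s+Y_i[s,t)$ equals $Q_i^t$ plus the deletions from queue $i$ during $I$. So the mean cost of the window is at most
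$$\alpha\big(\Phi_I+\|Q^s_{S_I}\|_1+\|Q^t_{S_I}\|_1\big)+ch/m.$$
Both norms are counted in $\Delta$, because the window is not bad.

At the last kept grid point, the backlog of the excursion is at most its later deletions plus $c\ell/m$. The uncovered slots contribute at least $-2\ell/m$ to $\theta\cdot Y_\ell$. Our policy has horizon $K'=\alpha\ell'\le4m^44^m$, and we have shown that
$$K'\gamma^S_{K'}(p)\le\alpha(\Phi_\ell+c\ell/m).$$
With (3), this gives $\Phi_\ell\ge(\gamma_K^S(p)-c/m)\ell$, which is (ii). ∎

This proves Theorem 1(a). If $\lambda\in\Lambda$, a stabilizing policy started from empty queues has $\mathbb E|Q^K|=o(K)$, since $|Q^K|\le2K$. Thus $d(\lambda)=0$. With the constant of Proposition 1, the sets
$$\mathcal O_K=\{\lambda:d_K(\lambda)\le c/\log K\}$$
are therefore outer bounds on $\Lambda$, and their intersection is $\{d=0\}$.

### C. Inner bound on the stability region

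We now remove the subsidies. This needs care, because a single undeleted packet can block a guarded action.

#### 1) Schedules and certificates

In this part the arrival rate is $\lambda<\mathbf 1$ and no subsidies are used. The *ground state* of $S$ has empty queues in $S$ and full batteries. The set $S$ is *clearable* with constant $C$ if the $S$-system can reach its ground state from any state in mean time at most $C(|Q|+1)$.

A *block* is a policy of the $S$-system that starts in the ground state and ends at a bounded stopping time $\sigma$ with $\mathbb E\sigma>0$. Its vector is $(\mathbb E|Q^\sigma|+1,\mathbb EY_\sigma)/\mathbb E\sigma$. Let $\mathcal R_0(S)$ be the closure of the set of points that dominate a block vector. It is convex, since a block may be chosen at random. Put $\mathcal V_0(S)=\{v:(0,v)\in\mathcal R_0(S)\}$.

A *schedule* for $S$ consists of points $x^0,\dots,x^k\in\mathbb R_+^S\times\mathbb R^{\mathcal N\setminus S}$ and steps $(S_j,v^j,t_j,\delta_j)$. Here $S_j\subsetneq S$, $t_j,\delta_j\ge0$, and $v^j\in\mathbb R^{\mathcal N\setminus S_j}$ is extended by zero on $S_j$. We require
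$$x^{j-1}_{S_j}=0,\qquad x^{j-1}+t_jv^j\le x^j+\delta_j\mathbf 1. \tag{5}$$
The *length* of the schedule is $\sum_jt_j$. A *jump* is a step with $S_j=\emptyset$ and $t_j=0$. For $L\ge1$, the schedule is *$L$-accurate* if $\sum_jL^{k-j+1}\delta_j<1$.

Arbitrarily accurate schedules can be concatenated. Indeed, if the second is $2L$-accurate with $k$ steps and the first is $2L^{k+1}$-accurate, then the result is $L$-accurate.

The following notions are defined by induction on $|S|$.

- A schedule is *admissible* if every step other than a jump has $S_j$ certified and $v^j\in\mathcal V_0(S_j)$.
- For $q\in\mathbb R_+^S$, we write $q\rightsquigarrow0$ if, for every $L$, some admissible $L$-accurate schedule has $x_S^0=q$ and $x_S^k=0$.
- The empty set is *certified*. A nonempty set $S$ is *certified* if $q\rightsquigarrow0$ for some nonzero $q$ whose set of zero coordinates is certified.

**Lemma 3.** *(a) Let $C$ be a clearing constant for all certified proper subsets of $S$, and let $L\ge1+2C$. Take an admissible $L$-accurate schedule of length $t$. For all large $n$, from any state with $Q\le nx_S^0$, there are a policy of the $S$-system and a stopping time $\sigma$ such that*
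$$(Q^\sigma,\ nx^0_{\mathcal N\setminus S}+Y_\sigma)\le nx^k+\xi\mathbf 1,\qquad \mathbb E\xi\le n/L,\qquad|\mathbb E\sigma-nt|\le n/L,$$
*for some random $\xi\ge0$.*

*(b) Every certified set is clearable.*

*Proof.* (a) For a small $\eta>0$ and each step other than a jump, choose a block for $S_j$ whose vector is below $(\eta,v^j+\eta\mathbf 1)$. Let $\sigma_j$ be its duration. To execute step $j$, first clear $S_j$. Then run the block $\lceil nt_j/\mathbb E\sigma_j\rceil$ times, clearing $S_j$ after each run. For a jump, do nothing.

Let $a_j$ bound the mean excess over $nx^j$ after step $j$, with $a_0=0$. The clearings in step $j$ take mean time at most $Ca_{j-1}+C\eta nt_j+O(1)$. Each of their slots adds at most two to a coordinate. The runs of the block are independent and bounded. By (2), (5) and Kolmogorov's maximal inequality, we may take
$$a_j=(1+2C)a_{j-1}+n\delta_j+(1+2C)\eta nt_j+O(\sqrt n).$$
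For small $\eta$ and large $n$, this gives $a_k<n/L$. The total mean clearing time is at most $a_k/2+O(1)$, which gives the bound on $\mathbb E\sigma$.

(b) We use induction on $|S|$. The empty set is cleared by idling. For nonempty $S$, scale $q$ so that its nonzero entries are at least one.

From a state of norm $M$, clear the zero set of $q$. The resulting norm $M'$ has mean at most $(1+2C)M+2C$, and $Q\le M'q$. Apply (a) with $L=2(1+2C)$ and $n=\max\{M',n_0\}$, where $n_0$ is large. For a constant $c_1$, this round lasts at most $c_1(M+1)$ slots on average and ends with mean norm at most $M/2+c_1$. By Foster's drift argument, repeated rounds reach $\{|Q|<4c_1\}$ in mean time $O(M)$.

Next, list as many queues of $S$ as possible so that each can be served by an action whose guard contains only earlier queues. The list exhausts $S$. Otherwise, if all unlisted queues started with $M$ packets, none of them could ever be served, which contradicts the previous paragraph for large $M$.

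From $\{|Q|<4c_1\}$, try to drain the queues in the listed order, idling to recharge between services and at the end. By (A1) and (A2), with probability bounded away from zero no data packet arrives and every needed service and harvest succeeds. The ground state is then reached in bounded time. At the first failure, restart the whole procedure. The total mean time is $O(M+1)$. ∎

If $\mathcal N$ is clearable, then $\lambda\in\Lambda$. Indeed, alternating one idle slot with a clearing gives an aperiodic regenerative process with finite mean cycle length.

The proof of (b) uses only finitely many objects. For each set involved, these are one schedule, its blocks, the numbers $\eta$ and $n_0$, and a draining order. After a small perturbation, all of them are rational. The rate $\lambda$ enters only through strict bounds on the block vectors and on the probability of a successful drain. These are polynomial inequalities in $\lambda$. All constants, including those in the $O(\cdot)$ terms, can be computed from the listed objects and these bounds.

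We call such a finite list for $\mathcal N$ a *certificate*. Let $\mathcal I_K$ be the set of rates that satisfy some certificate of description length at most $K$. Then $\mathcal I_K\subseteq\Lambda$, the set $\mathcal I_K$ is open in $[0,1]^N$, and membership is decidable for rational data. If $\mathcal N$ is certified at $\lambda$, then $\lambda\in\mathcal I_K$ for some $K$.

#### 2) Fluid paths

From now on, fix $\lambda<\lambda'$ and let $\epsilon=\min_i(\lambda_i'-\lambda_i)$. The subsidized systems and the symbols $\gamma,\mathcal R,\mathcal V$ refer to $\lambda'$. Blocks, $\mathcal V_0$ and certification refer to $\lambda$.

Take typical trajectories of the $S$-system and scales $n\to\infty$ with $|Q^0|=O(n)$, $G_\ell=o(n)$ and $\ell^{2/3}=o(n)$. Along a subsequence, $(Q^{\lfloor nt\rfloor},Y_{\lfloor nt\rfloor})/n$ converges locally uniformly to a $2$-Lipschitz *fluid path* $x=(q,y)$. Dividing (4) by $n$ gives the following property.

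**(P)** If $s<t$, $q_{S'}(t)=0$, and $q_i>0$ on $[s,t]$ for all $i\in S\setminus S'$, then the restriction of $(x(t)-x(s))/(t-s)$ to $\mathcal N\setminus S'$ lies in $\mathcal V(S')$.

Let $Z(t)$ be the set of zero coordinates of $q(t)$. Applying (P) to a short window ending at $t$ shows that
$$\mathcal V(Z(t))\ne\emptyset\qquad\text{for every }t>0. \tag{6}$$

The set $Z(t)$ may change infinitely often. Finitely many steps nevertheless suffice to follow the path.

**Lemma 4.** *Suppose that $q\ne0$ on $[s,t]$. For every $L$, there is an $L$-accurate schedule from $x(s)$ to $x(t)$ whose length is within $1/L$ of $t-s$ and whose points are within $1/L$ of the path. Each step other than a jump has $S_j=Z(r)$ for some $r\in[s,t]$, and $v^j\in\mathcal V(S_j)$.*

*Proof.* We use induction on $\max_r|Z(r)|$. Each $r$ has a neighborhood on which $Z(\cdot)\subseteq Z(r)$. By compactness and concatenation, we may assume that all zero sets lie in one set $S'\subsetneq S$ whose size is at most this maximum.

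If $Z(r)$ never equals $S'$, the induction hypothesis applies. Otherwise, let $r_1\le r_2$ be the first and last times at which it does. By (P), one step without error leads from $x(r_1)$ to $x(r_2)$. Let $\eta>0$ be small.

If $s<r_1$, apply the induction hypothesis on $[s,r_1-\eta]$, and then jump to $x(r_1)$ with error $2\eta$.

If $r_2<t$, apply the induction hypothesis on $[r_2+\eta,t]$. Raise all points of that schedule by $2\eta$ in the coordinates outside $S'$. This preserves (5), because every $S_j$ lies in $S'$. The new first point dominates $x(r_2)$, so a jump without error reaches it. A final jump with error $2\eta$ leads to $x(t)$.

Each of the three parts can be made arbitrarily accurate, so they can be concatenated. ∎

#### 3) Removing the subsidies

**Proposition 2.** *If $v\in\mathcal V(S)$, then $S$ is certified and $v-\epsilon\mathbf 1\in\mathcal V_0(S)$.*

*Proof.* We use induction on $|S|$. By the induction hypothesis, the schedules of Lemma 4 become admissible when each $v^j$ is lowered by $\epsilon$ outside $S_j$. Steps 1 and 2 are needed only for $S\ne\emptyset$.

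*Step 1: a bounded fluid path exists.* We claim that for every $k$ there is a typical trajectory with $M=|Q^0|\ge k^3$, length $kM$, at most $M/k$ subsidies, and $|Q^t|\le2M$ throughout.

Suppose that this fails for some $k$. Take a large $M_0\ge k^3$, and consider the potential $\max\{|Q^t|,M_0\}+2kG_t$ under any policy.

From a state of norm $M\ge M_0$, run until the norm exceeds $2M$, or the new subsidies exceed $M/k$, or $kM$ slots pass. By Lemma 1, one of the first two events occurs with probability at least $3/4$. The potential then gains at least $M$, and otherwise it loses at most $M$. Its mean gain is at least $M/2$.

From a state of norm below $M_0$, run for $M_0+1$ slots. The potential cannot decrease. By (A2) and $\lambda'>0$, with probability bounded away from zero a fixed queue receives a packet and no service in every one of these slots. The potential then gains at least one.

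The potential thus grows at a positive mean rate that does not depend on the policy. Apply this to the repeated optimal $K$-slot policy, whose queues are bounded. It follows that $\inf_K\gamma^S_K(1,0)>0$, which contradicts $v\in\mathcal V(S)$.

The claim gives a fluid path on $[0,\infty)$ with $|q(0)|=1$ and $|q|\le2$.

*Step 2: $S$ is certified.* Let $s=1/4$, so that $q(s)\neq0$. By (6) and the induction hypothesis, $Z(s)$ is certified. We show that $q(s)\rightsquigarrow0$. If the path reaches zero, use Lemma 4 until just before it first does, and then jump.

Otherwise, use Lemma 4 on $[s,s+T+1]$ and consider only the coordinates in $S$. The schedule has length at least $T$, and its points have norm at most $3$. Put
$$w_0=1,\qquad w_j=\frac{w_{j-1}}{1+\epsilon t_j/3}.$$
For $i\in S\setminus S_j$,
$$w_{j-1}x_i^{j-1}+w_jt_j(v_i^j-\epsilon)\le w_j(x_i^{j-1}+t_jv_i^j)\le w_j(x_i^j+\delta_j).$$
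So the points $w_jx^j$, with durations $w_jt_j$ and the lowered drifts, form an admissible schedule that is at least as accurate. Its last point has norm at most $3/(1+\epsilon T/3)$. Take $T$ large and jump to zero.

*Step 3: the drift is attainable.* Suppose that $v-\epsilon\mathbf 1\notin\mathcal V_0(S)$. By separation, there are $\theta\ge0$ with $\|\theta\|_1\le1$, a constant $C_0\ge1$ and a number $\beta_0>\theta\cdot v$ such that every block satisfies
$$C_0(\mathbb E|Q^\sigma|+1)+\theta\cdot\mathbb E[Y_\sigma+\epsilon\sigma\mathbf 1]\ge\beta_0\mathbb E\sigma. \tag{7}$$
Fix $m$, and put $\beta=\beta_0-2C_0/m$ and $C=2C_0+|\beta_0|+2$. We verify the hypotheses of Lemma 2.

Condition (ii) holds for some $\ell_0$ and all large $p_0$. If not, there are typical $m$-excursions with $\ell\to\infty$, $G_\ell=o(\ell)$ and $\theta\cdot Y_\ell<\beta\ell$. They satisfy $|Q^0|\le|Q^\ell|+\ell+G_\ell=O(\ell)$. We obtain a fluid path on $[0,1]$ with
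$$|q(t)|\ge t/m,\qquad|q(1)|\le1/m,\qquad\theta\cdot y(1)\le\beta.$$

Apply Lemma 4 on $[s,1]$ for a small $s>0$. Lower each $v^j$ by $\epsilon$, and lower the coordinates of $x^j$ outside $S$ by $\epsilon(t_1+\dots+t_j)$. Execute this schedule from the ground state by Lemma 3(a). Inequality (7) extends to stopping times of finite mean by truncation. Letting $n\to\infty$ and then $L\to\infty$, we get
$$C_0/m+\theta\cdot(y(1)-y(s))\ge\beta_0(1-s).$$
As $s\to0$, this contradicts the choice of $\beta$.

For condition (i), take also $p_0\ge C2^m\ell_0$. Form a block at rate $\lambda$ that imitates the given policy and stops at $\sigma$ or just before the first subsidy, whichever comes first. Call this time $\sigma'$. The block has at least $\epsilon$ fewer arrivals per slot at each queue on average, and its queues are at most $2b$. So (7) gives, for the imitated system,
$$2C_0\,\mathbb E[\min\{|Q^{\sigma'}|,b\}+1]+\mathbb E[\theta\cdot Y_{\sigma'}-\beta_0\sigma']\ge0.$$
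This is trivial if $\sigma'=0$ almost surely. Replacing $\sigma'$ by $\sigma$ changes the left side by at most $Cb\Pr\{G_\sigma\ge1\}=\mathbb E\min\{p_0G_\sigma,Cb\}$. This proves (i).

Lemma 2 now gives $\theta\cdot v\ge\gamma^S(p_0,\theta)\ge\beta_0-cC/m$. For large $m$, this contradicts $\beta_0>\theta\cdot v$. ∎

*Completion of the proof of Theorem 1.* If $d(\lambda')=0$, then Proposition 2 shows that $\mathcal N$ is certified at $\lambda$. Hence $\lambda\in\mathcal I_K\subseteq\Lambda$ for some $K$. This completes (b). For (c), test for $K=2,4,8,\dots$ whether $\lambda\in\mathcal I_K$ or $\lambda'\notin\mathcal O_K$. The first test eventually succeeds if $d(\lambda')=0$, and the second if $d(\lambda')>0$. ∎

*Remark.* A relaying queue $r$ has $\lambda_r=0$, and Theorem 1(b) asks for a margin there too. This costs nothing in the usual setting. Suppose that the SU has an own queue $s$ with $\lambda_s>0$, and that neither queue appears in a guard. Suppose also that any transmission from $s$ can be replaced, with no other effect, by an additional one from $r$ with success probability at least $a>0$.

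If $d(\lambda)=0$, an optimal $K$-slot policy gives both queues mean net input at most $o(K)$. Run it on simulated copies of the two queues, and divert each transmission from $s$ to $r$ with a small probability $\zeta$. At the rates $\lambda_s-\zeta$ and $a\zeta\lambda_s$, the mean net inputs are still at most $o(K)$. Many independent repetitions and (2) then show that $d=0$ at these rates.

## IV. LIMITS OF EXACT EVALUATION

We now show that Theorem 1(c) fails without a margin.

**Theorem 2.** *No algorithm decides, given a network with rational parameters and a rational $\rho$, whether $\rho\mathbf 1$ lies in the interior of $\Lambda$. This holds for networks with 350 primary queues, no other queues, no batteries and $R=0$.*

In these networks, a single helper only selects the success probabilities of the PUs. No packet ever moves between queues.

*Proof.* *1) A matrix problem.* Blondel and Canterini [19] proved that the following problem is undecidable: given a rational probabilistic automaton with 46 states and two letters, is some word accepted with probability above a given rational threshold? Hence it is undecidable, for rational $46\times46$ matrices $T_1,T_2$, a row $f$ and a column $\pi$, whether $fT_w\pi<0$ for some product $T_w$. Call such an instance *positive*.

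We use Turakainen's embedding [20] and a rank-one restart matrix as in [21]. Let $r=47$, and let $J$ be the $r\times r$ all-ones matrix. Let the columns of $U$ be a rational basis of the zero-sum vectors in $\mathbb R^r$, and put $U^+=(U^\top U)^{-1}U^\top$. For small rational $\zeta,\omega>0$, define
$$P_a=J/r+\zeta UT_aU^+\quad(a=1,2),\qquad P_3=\alpha g,$$
$$\alpha=\mathbf 1/r+\zeta U\pi,\qquad g=\mathbf 1^\top+\zeta fU^+,$$
$$M_a=P_a(I-\omega J)-\omega J\quad(a=1,2,3).$$
Choose $\zeta$ and $\omega<10^{-6}$ so that all entries of $P_a$ and $M_a$ lie in $(1\pm10^{-3})/r$. For words $w$ over $\{1,2\}$,
$$gP_w\alpha=1+\zeta^{|w|+2}fT_w\pi.$$

In a positive instance, the powers of some $P_3P_w$ therefore tend to zero. Let $\Theta$ be the set of rows $\mathbf 1^\top P_w$ over all words on $\{1,2,3\}$, including the empty word. Write $\bar\theta$ for the mean entry of $\theta$. Since $P_1$ and $P_2$ are doubly stochastic, $\bar\theta$ is a product of numbers $gP_w\alpha$. So $\bar\theta\ge1$ on $\Theta$ if the instance is not positive. For every $\theta\in\Theta$, the entries of $\theta$, $\theta P_a$ and $\theta M_a$ are within $1\%$ of $\bar\theta$.

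*2) The network.* Take seven *banks* of $r$ queues, indexed by $\mathbb Z_7$. For $a=1,2,3$, draw an edge with label $a$ from each bank $k$ to bank $k+a$. Two distinct edges share at most one bank. Each of the 21 edges $e$ has one more queue $z_e$, its *toll*. Thus $N=350$.

For an edge $e$ from bank $X$ to bank $X'$, let $Z_e$ consist of the 255 queues outside $X\cup X'\cup\{z_e\}$. Put
$$\mu=255+r=302,\qquad\nu=\frac{\mu(1+\omega)}{r\omega},\qquad\rho=\frac1{2\nu}.$$

We specify each action by its mean net input at $\lambda=\rho\mathbf 1$, in units of $\rho$. An entry $x$ means service with probability $\rho(1-x)\in[0,1/2]$, independently across queues.

- *Idle* has drift $1$ at every queue.
- *Slow*$(i)$, for each queue $i$, has drift $1-\mu$ at $i$ and $1$ elsewhere.
- *Move*$(e,i)$, for an edge $e:X\to X'$ with label $a$ and $1\le i\le r$, has drift $-1$ at the $i$th queue of $X$, the $i$th column of $M_a$ on $X'$, $1$ at $z_e$, and $0$ elsewhere.
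- *Fast*$(e)$ has drift $1-\nu$ at $z_e$ and $1$ elsewhere.

Fast$(e)$ has guard $Z_e$. The other actions have empty guards. Assumptions (A1) and (A2) hold. By Proposition 2 and the openness of $\mathcal I_K$, the point $\rho\mathbf 1$ is interior to $\Lambda$ if and only if $\mathcal N$ is certified there.

*3) Positive instances.* Consider the policy that applies Slow to a nonempty queue of $Z_e$ if there is one, and applies Fast$(e)$ otherwise. Since $255<\mu$, it stabilizes $Z_e$, also at slightly larger rates. By Proposition 2, $Z_e$ is certified.

By flow conservation, this policy uses Fast$(e)$ in a fraction $r/\mu$ of the slots. Its drift, which lies in $\mathcal V_0(Z_e)$, is therefore a positive multiple of the vector $u_e$ that equals $\omega$ on $X\cup X'$ and $-1$ at $z_e$. The drift of Move$(e,i)$ also lies in $\mathcal V_0(Z_e)$, because $k$ uses of it leave a mean backlog of $O(\sqrt k)$ in $Z_e$. By convexity, every nonnegative combination of these vectors is the displacement of an admissible step.

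Let $q$ vanish on $Z_e$, and put $\tau=(I-\omega J)^{-1}(q_X+\omega q_{z_e}\mathbf 1)\ge0$. The displacement
$$\sum_i\tau_i\,\mathrm{Move}(e,i)+(\|\tau\|_1+q_{z_e})\,u_e$$
leads to a point supported on $X'$. If $q$ was supported on $X$, the new content of $X'$ is $(M_a+\omega J)\tau=P_aq_X$.

Start from a point whose zero set is exactly $Z_e$. After one step, any product of $P_1,P_2,P_3$ can be applied without error. Some products tend to zero, so $q\rightsquigarrow0$ and $\mathcal N$ is certified.

*4) Other instances.* We construct a potential that no admissible step can lower. For $\theta\in\Theta$, define three kinds of price vectors.

- For an edge $e:X\to X'$ with label $a$, put $s=\|\theta\|_1+\|\theta P_a\|_1$. The vector $\phi_{e,\theta}$ is $\theta P_a$ on $X$, $\theta$ on $X'$, $\omega s$ at $z_e$, and $h=(1+\omega)s/r$ elsewhere. Here $h$ is within $1\%$ of $2\bar\theta$.
- The vector $\chi_{X,\theta}$ is $\theta$ on $X$, $\bar\theta/\nu$ at the tolls of the edges leaving $X$, and $1.5\bar\theta$ elsewhere.
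- The vector $\psi_{X,\theta}$ is $\theta$ on $X$, zero at the tolls of the six edges touching $X$, $0.9\bar\theta$ on the three banks with an edge into $X$, and $1.1\bar\theta$ elsewhere.

In each case, the price assigned "elsewhere" is the largest, and we call it the *top* price. The sums of the prices are $\mu h$, at least $497\bar\theta$, and $345.5\bar\theta$, respectively. Each sum is at least $\mu$ times the top price. So all three kinds have nonnegative inner product with Idle and with every Slow action.

They are also nonnegative on every Move action. This is clear when its toll has the top price. For $\phi_{e,\theta}$ and Move$(e,i)$, the inner product is zero, since $\theta M_a=\theta P_a-\omega s\mathbf 1^\top$. In all remaining cases, the target bank has the higher price, by more than the tolerances above.

Finally, Fast$(e)$ has inner product $\mu h-\nu\omega s=0$ with $\phi_{e,\theta}$. It has nonnegative inner product with $\chi_{X,\theta}$ if $e$ leaves $X$, and with $\psi_{X,\theta}$ if $e$ touches $X$.

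Let $V(q)$ be the infimum of the inner products of $q$ with all vectors of the kinds $\phi$ and $\chi$. The function $V$ is nondecreasing. It is positive for $q\ne0$ because $\bar\theta\ge1$. It is Lipschitz because a vector with $\bar\theta\ge2$ dominates the corresponding vector with $\theta=\mathbf 1^\top$.

Fix $S'\subsetneq\mathcal N$. Call a price vector *valid* if it is nonnegative on every action whose guard lies in $S'$. A valid vector is nonnegative on $\mathcal V_0(S')$, since the net input of a block to a queue in $S'$ is at most its final backlog. We claim that, on the face $\{q_{S'}=0\}$, the function $V$ is an infimum over valid vectors. There are three cases.

- *No $Z_e$ lies in $S'$.* Then all the price vectors are valid.
- *Exactly one does, with $e:X\to X'$.* Then the vectors $\phi_{e,\theta}$ and $\chi_{X,\theta}$ are valid. Every other vector of these two kinds has its top price at $z_e$ and on at least one of $X,X'$. If its price on $X$ is not the top price, then it is of kind $\phi$, and that price is some $\theta\in\Theta$. It then dominates $\chi_{X,\theta}$ on the face. Otherwise it dominates $\phi_{e,\theta}$ on the face, where $\theta$ is its price on $X'$ if this is not the top price, and its own parameter if it is.
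- *Two or more do.* Then the face is supported on one bank $X$, which all these edges touch. On it, $V(q)=\inf_{\theta\in\Theta}\theta\cdot q_X$, and the vectors $\psi_{X,\theta}$ are valid.

It follows that $V((x+tv)^+)\ge V(x)$ whenever $x_{S'}=0$, $v\in\mathcal V_0(S')$ and $t\ge0$. An admissible $L$-accurate schedule can thus lower $V$ by only $O(1/L)$. No nonzero $q$ satisfies $q\rightsquigarrow0$, so $\mathcal N$ is not certified.

Hence $\rho\mathbf 1$ is interior to $\Lambda$ exactly for the positive instances. ∎

Stability regions in this literature are usually expressed as finite optimization problems over access and admission probabilities [1], [5], [6]. Theorem 2 rules out a general procedure of that form. Suppose that an algorithm produced a description of $\Lambda$ by finitely many polynomial constraints with rational coefficients, possibly with auxiliary variables. Then Tarski's decision method [22] would decide interior membership. The same applies to the closure of $\Lambda$, which has the same interior by imitation.

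## V. CONCLUSIONS

We have characterized the stability region of a cooperative cognitive network with any number of PUs and finite-battery SUs, up to its boundary. It is the set of rates at which deleted data and added energy can be made negligible. The resulting inner and outer bounds are computable and converge, whereas exact membership in the interior is undecidable.

Three limitations remain. First, the rate $O(1/\log K)$ concerns the subsidy rate, and we give no bound on the size of the certificates. Second, the stabilizing policies know the primary backlogs, so only the outer bound is established for controllers that merely sense the channel. Third, unlimited batteries are not covered.

## REFERENCES

[1] A. El Shafie, T. Khattab, A. El-Keyi, and M. Nafie, "On the coexistence of a primary user with an energy harvesting secondary user: A case of cognitive cooperation," arXiv:1307.4744, 2013.

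[2] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, vol. 55, 2007.

[3] M. A. Abd-Elmagid, T. ElBatt, K. G. Seddik, and O. Ercetin, "Stable throughput of cooperative cognitive networks with energy harvesting: Finite relay buffer and finite battery capacity," arXiv:1707.09681, 2017.

[4] R. Urgaonkar and M. J. Neely, "Opportunistic cooperation in cognitive femtocell networks," arXiv:1103.1401, 2011.

[5] N. D. Chatzidiamantis, E. Matskani, L. Georgiadis, I. Koutsopoulos, and L. Tassiulas, "Optimal primary-secondary user cooperation policies in cognitive radio networks," arXiv:1307.5613, 2013.

[6] A. El Shafie, T. Khattab, and H. V. Poor, "Protocol design and stability analysis of cooperative cognitive radio users," arXiv:1311.2903, 2013.

[7] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

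[8] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[9] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, vol. 26, 1994.

[10] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, vol. 18, 2008.

[11] T. Brázdil, V. Brožek, K. Etessami, A. Kučera, and D. Wojtczak, "One-counter Markov decision processes," in *Proc. SODA*, 2010.

[12] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

[13] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, 2009.

[14] D. Gamarnik, "Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results," arXiv:math/0204268, 2002.

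[15] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge Univ. Press, 1995.

[16] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[17] C. Maglaras, "Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality," *Ann. Appl. Probab.*, vol. 10, 2000.

[18] D. Gamarnik and J. Hasenbein, "Instability in stochastic and fluid queueing networks," *Ann. Appl. Probab.*, vol. 15, 2005.

[19] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

[20] P. Turakainen, "Generalized automata and stochastic languages," *Proc. Amer. Math. Soc.*, vol. 21, 1969.

[21] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

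[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
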